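# A Two-thirds Law for Bias Correction without Data Splitting in High-dimensional Imbalanced Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

When one of two classes is rare, a linear classifier fitted in high dimensions tends to have very unequal misclassification rates. Data splitting makes this bias easy to correct. In this paper, we ask when splitting can be avoided: an arbitrary procedure has fitted the direction of the classifier on all the training data, and only the intercept may be changed. For $p$ normal features and a Poisson minority class size with mean $n_2$, we show that the two rates can be equalized for every such procedure if and only if $n_2\gg p^{2/3}$. For an $s$-sparse mean difference, the threshold is $\{s\log(ep/s)\}^{2/3}$. It is attained by an explicit correction that refits the procedure about $\sqrt{n_2}$ times and needs no stability, minimum signal strength or covariance estimate. We further show that the randomness of the class size matters. With fixed class sizes and an unknown, possibly ill-conditioned covariance matrix, correction can be impossible once $p$ slightly exceeds the total sample size. With a known covariance matrix, $n_2\gg p^{3/4}$ is sufficient.

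## 1. INTRODUCTION

High-dimensional classifiers are often trained on a majority class of size $n_1$ and a minority class of size $n_2=o(n_1)$. Mojiri et al. (2021) showed that linear discriminant analysis (LDA) can then ignore the minority class when $p/n_2\to\infty$. They also observed that the bias of the hard-thresholding rule (HR) is difficult to compute, because the same data select the features and weight them. Their method, Msplit-HR, uses separate halves of the sample for the two tasks. This leaves open whether the difficulty is one of calculation or of information. Does the training sample determine the correct intercept for a direction that was fitted on all of it?

Corrections are known for particular directions. Huang et al. (2010) treated diagonal discriminant rules. Bak and Jensen (2016) gave bias-adjusted and leave-one-out versions of the thresholded independence rule. Lyu et al. (2025) analyzed margin rebalancing for support vector machines. General methods for evaluating a rule on its own training data usually require stability (Bousquet and Elisseeff, 2002) or differentiability (Bellec and Zhang, 2021). Neither is automatic after thresholding and cross-validation.

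In learning theory, Gastpar et al. (2024) characterized estimability of the test error through a conditional variance, and exhibited unstable algorithms whose error cannot be estimated; see also Feldman et al. (2026). Elder (2016) used error-correcting codes to construct posteriors that are highly uncertain in one direction. The examples of Gastpar et al. and Elder use specially designed discrete models. To our knowledge, the sample size needed in the normal discriminant model has not been determined.

In this paper, we determine it when the minority class size is Poisson, as it is when rare cases are collected over a fixed period. The plug-in intercept works for all directions only if $n_2\gg p$. We show that the right requirement is $n_2\gg p^{2/3}$. Above this threshold, one explicit method corrects every direction. Far below it, there is a direction whose correct intercept takes one of two well-separated values, and the data leave the two values equally likely. We also show that fixing the class size can make the problem polynomially harder.

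Several of our tools are classical. The update in our method is that of Widrow and Hoff (1960), analyzed by the potential argument of Cesa-Bianchi et al. (1996). Testing each refit on the next observation resembles progressive validation (Blum et al., 1999). Averaging over a random amount of information is the idea behind the pinning lemma of Montanari (2008). Our lower bounds share Elder's aim, and use random coding with information densities as in Polyanskiy et al. (2010).

Section 2 gives the setup and the impossibility results. Section 3 presents the correction and the sharp threshold. Section 4 treats fixed class sizes with known covariance, and Section 5 concludes. Conditions, lemmas and proofs are in Appendices A and B.

**Notation:** $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_0$ counts nonzero entries. $\Phi$ is the standard normal distribution function. We write $a_n\gg b_n$ for $b_n=o(a_n)$, and $a_n\asymp b_n$ if each is $O(\cdot)$ of the other. The positive constants $c$ and $C$ do not depend on the sample sizes, the dimension or the rule.

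## 2. THE INTERCEPT OF A LINEAR RULE

### 2.1 Overview

Let the features in Class $k$ be $N_p(\mu_k,\Sigma)$, $k=1,2$. Put $\mu_d=\mu_2-\mu_1$ and $\mu_a=(\mu_1+\mu_2)/2$. We observe $n_1$ majority vectors and $N$ minority vectors $x_{12},\dots,x_{N2}$, where $N$ is independent of the features.

The size $N$ has mean $n_2$ and is spread over about $W$ values, as specified by Condition (C1) in Appendix A. The main examples are a Poisson size, with $W=\lceil\sqrt{n_2}\rceil$, and a fixed size, with $W=1$. We write $\mathcal D_j$ for the majority sample together with the first $j$ minority vectors, and $\bar x_j$ for the mean of all vectors in $\mathcal D_j$. The training data are $\mathcal D_N$.

A *linear rule* is any measurable map $w$ from training sets to unit vectors that is unchanged when all observations are shifted by a common vector. Examples are the normalized directions of the LDA, the HR, sparse LDA (Shao et al., 2011), ROAD (Fan et al., 2012) and support vector machines, including their cross-validated versions. A zero direction is replaced by a fixed unit vector, and any internal randomness is conditioned on.

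Given $w=w(\mathcal D_N)$ and an intercept $b$, a new vector $x^*$ is assigned to Class 1 if and only if $w^\top x^*<b$. The conditional misclassification rates (MCRs) are
$$
\Pi_k=\Phi\Big(\frac{-d/2+(-1)^kB}{\sigma_w}\Big),\qquad d=w^\top\mu_d,\quad B=b-w^\top\mu_a,\quad \sigma_w^2=w^\top\Sigma w. \tag{2.1}
$$
They are equal exactly when $B=0$, with common value $\Pi^{\rm orc}=\Phi\{-d/(2\sigma_w)\}$.

Condition (C2) bounds $\|\Sigma\|$ above and $\sigma_w$ below. Condition (C3) states that $\|\mu_d\|_0\le s$ and $\|\mu_d\|\le\Delta$. We call $s=p$, $\Delta=\infty$ the *unrestricted case*. Our results are expressed through
$$
r_n=\min\{\Delta^2,\ s\log(ep/s)/n_2\}.
$$

**Definition 1.** A sequence of linear rules is *correctable* if there are intercepts $b=b(\mathcal D_N)$ such that $\sup\mathbb E|\Pi_1-\Pi_2|\to0$, where the supremum is over all parameters satisfying (C2) and (C3). The intercepts may depend on the rule, on $s$ and $\Delta$, and on the law of $N$. The expectation includes $N$.

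### 2.2 Impact of imbalance and dimension

Let $\rho_N=(n_1-N)/(n_1+N)$.

**Proposition 2.1.** *For any statistic $\hat d$, the intercept $b=w^\top\bar x_N+\rho_N\hat d/2$ satisfies*
$$
B=\frac{\rho_N}{2}(\hat d-d)+\frac{\sigma_w}{\sqrt{n_1+N}}\,\xi,\qquad \xi\sim N(0,1). \tag{2.2}
$$

With equal class sizes the first term vanishes, whatever the rule and the dimension. Under imbalance, $\rho_N\to1$ in probability. Correction then amounts to estimating the separation $d$ along a direction chosen from the same data. Our first theorem shows when this cannot be done.

**Theorem 2.1.** *Assume (C1). Fix $-1\le a_0<a_1\le1$, let $D=D_n>0$, and suppose that either*

*(a) $\log(ep/s)=o(n_2D^2)$ and $D^3\sqrt{n_2}+D^4W=o(r_n)$; or*

*(b) the case is unrestricted, $D$ is constant, and $n_1W\sqrt{\log n_1}=o(p)$.*

*Then there are a linear rule and a prior on parameters satisfying (C2) and (C3), with $\Sigma=I$ in case (a), such that for every $0<\epsilon<(a_1-a_0)/2$,*
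$$
\Pr\big(|d/D-a_i|\le\epsilon\ \big|\ \mathcal D_N\big)\overset{p}{\longrightarrow}\tfrac12,\qquad i=0,1. \tag{2.3}
$$
*If $D$ is bounded, then for large $n_2$ every intercept has $\mathbb E|\Pi_1-\Pi_2|\ge cD$ under this prior.*

Both $a_0$ and $a_1$ may be positive, so the direction can be useful in either event. The data still do not reveal how useful it is. The theorem applies to every correction, including leave-one-out and bootstrap methods with unlimited refitting.

**Remark 2.1.** The rules in Theorem 2.1 are worst-case constructions, and the theorem does not assert that the HR itself is uncorrectable. In case (b), the covariance matrices are positive definite with $\|\Sigma\|\le2$ and $\sigma_w^2\ge1/2$, but their smallest eigenvalues are not bounded away from zero.

## 3. PROPOSED METHOD: THE REPLAY CORRECTION

### 3.1 Construction

We go back fewer than $W$ minority observations and replay them one at a time, while maintaining an estimate $v$ of $\mu_d$. At each step the rule is refitted, and the next observation is used to adjust $v$ along the refitted direction only.

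The starting value is a pilot estimate $\tilde\mu(\mathcal D_j)$. It is zero if $r_n=\Delta^2$. Otherwise it keeps the $s$ entries of largest absolute value in the difference of the class sample means, and sets the rest to zero.

**Algorithm 1: Computing the replay intercept.**

*Input:* $\mathcal D_N$, the rule $w$, the integer $W$, and a step size $\eta$.

1. Set $j_0=W\lfloor N/W\rfloor$. If $j_0=0$, return $b=0$. Otherwise set $v=\tilde\mu(\mathcal D_{j_0})$.
2. For $j=j_0,\dots,N-1$, compute
$$
w_j=w(\mathcal D_j),\qquad y_j=(1+j/n_1)(x_{j+1,2}-\bar x_j),
$$
and replace $v$ by $v+\eta\{w_j^\top(y_j-v)\}w_j$.
3. Return $b=w(\mathcal D_N)^\top(\bar x_N+\rho_Nv/2)$.

The classifier keeps the direction fitted on all the data, and successive directions $w_j$ need not be close. Whenever $v$ is wrong along $w_j$, the update reduces its expected total error. The initial squared error is of order $r_n$, so this can happen for only about $r_n$ values of $j$. If $W\gg r_n$, the realized $N$ is unlikely to be one of them.

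### 3.2 Large-sample properties

**Theorem 3.1.** *Assume (C1)–(C3) and $r_n\le W$. Let $\eta=\sqrt{r_n/W}$ and $\kappa_n=(r_n/W)^{1/4}+n_1^{-1/2}$. Uniformly over linear rules and parameters,*

*(a) the MCRs under the replay intercept satisfy*
$$
\Pi_k=\Phi\Big(-\frac{d}{2\sigma_w}+O_p(\kappa_n)\Big),\qquad k=1,2;
$$

*(b) if $(1+\|\mu_d\|)\kappa_n\to0$, then $\Pi_k/\Pi^{\rm orc}\overset{p}{\longrightarrow}1$ for $k=1,2$.*

For the HR, this equalizes the MCRs at any threshold, data-driven or not, and with correlated features. The active features need not be recoverable, as they are in the optimality theory of Mojiri et al. (2021). If $\Delta$ is bounded and $N$ is Poisson, there is no restriction on $p$ or $s$. The theorem concerns the intercept only, so the quality of the direction enters through $\Pi^{\rm orc}$.

Combining Theorems 2.1 and 3.1 gives our main result.

**Theorem 3.2.** *Assume (C1), $\sqrt{n_2}=O(W)$ and $\log(ep/s)=o(n_2)$. Every sequence of linear rules is correctable if and only if $r_n=o(W)$. The same holds if $\Sigma=I$ is known. In particular, for Poisson $N$ and $\Delta=\infty$, the necessary and sufficient condition is*
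$$
n_2\gg\{s\log(ep/s)\}^{2/3},
$$
*which is $n_2\gg p^{2/3}$ in the unrestricted case.*

## 4. FIXED CLASS SIZES

When $W=1$, Theorem 3.1 requires $r_n\to0$. Theorem 2.1(b) shows that, in the unrestricted case, this cannot be relaxed by more than a factor $(n_1/n_2)\sqrt{\log n_1}$. More is possible when the covariance matrix is known.

**Theorem 4.1.** *Assume (C1) with $N=n_2$, and (C3). Suppose that $\Sigma$ is known and has eigenvalues in $[c_0^{-1},c_0]$. For every linear rule there is an intercept such that*
$$
\sup\mathbb E(\Pi_1-\Pi_2)^2\le C\big\{(r_n^3/n_2)^{1/4}+n_1^{-1}\big\}.
$$

This intercept comes from a minimax argument and is not explicit. The table collects our results in the unrestricted case.

| Minority size | $\Sigma$ | Every rule is correctable if | Some rule is not correctable if |
|---|---|---|---|
| Poisson | unknown, or known to be $I$ | $p=o(n_2^{3/2})$ | $p\ne o(n_2^{3/2})$ |
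| Fixed | known to be $I$ | $p=o(n_2^{4/3})$ | $p\gg n_2^{3/2}$ |
| Fixed | unknown | $p=o(n_2)$ | $p\gg n_1\sqrt{\log n_1}$ |

For example, let $n_1\asymp n_2^{1.1}$ and $p\asymp n_2^{1.2}$. With fixed class sizes and unknown $\Sigma$, some rule is uncorrectable. Every rule becomes correctable if the minority size is Poisson instead.

## 5. CONCLUSION

We have studied when the bias of a linear classifier can be corrected from the data that fitted it. First, we showed that imbalance turns this task into estimation of the separation along a data-dependent direction. Second, we found its sharp threshold for a Poisson minority size and gave a method that attains it. Third, we showed that fixed and Poisson class sizes can have polynomially different thresholds. Below the threshold, a guarantee covering all procedures requires further information, such as observations withheld from fitting.

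We have not determined the exact threshold for fixed class sizes. With $\Sigma=I$, it lies between $n_2=p^{2/3}$ and $n_2=p^{3/4}$. We also do not know whether Theorem 2.1(b) holds for well-conditioned covariance matrices. Our results are asymptotic, and the finite-sample performance of Algorithm 1 remains to be examined.

## APPENDIX A. TECHNICAL LEMMAS

**Technical Conditions.** Fix a constant $c_0\ge2$.

**(C1)** $n_2\to\infty$ and $n_2=o(n_1)$. The size $N$ has a unimodal probability mass function and mean $n_2$. For an integer $1\le W=o(n_2)$, we have $\operatorname{Var}N\le c_0W^2$ and $\max_j\Pr(N=j)\le c_0/W$.

**(C2)** $\Sigma$ is positive definite, $\|\Sigma\|\le c_0$, and $w^\top\Sigma w\ge c_0^{-1}$ for every value $w$ of the rule. This holds for all rules if the eigenvalues of $\Sigma$ lie in $[c_0^{-1},c_0]$.

**(C3)** $\|\mu_d\|_0\le s$ and $\|\mu_d\|\le\Delta$, where $1\le s\le p$ and $0<\Delta\le\infty$. The vector $\mu_1$ is arbitrary.

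**Lemma A.1.** *Let $Y\sim N_p(\mu,\Gamma)$ with $\|\mu\|_0\le s$, and let $\tilde\mu$ keep the $s$ entries of $Y$ of largest absolute value. Then $(\mathbb E\|\tilde\mu-\mu\|^4)^{1/2}\le C\|\Gamma\|\,s\log(ep/s)$.*

**Proof.** This bound is standard. The inequality $\|Y-\tilde\mu\|\le\|Y-\mu\|$ gives $\|\tilde\mu-\mu\|\le4\max_{|S|=s}\|(Y-\mu)_S\|$. Each norm in the maximum has mean at most $\sqrt{s\|\Gamma\|}$ and is a $\sqrt{\|\Gamma\|}$-Lipschitz function of a standard normal vector. Gaussian concentration and a union bound over at most $(ep/s)^s$ sets finish the proof. ∎

The next lemma is the basis of both lower bounds. Let $\gamma\sim\nu$ and $Z\mid\gamma\sim P_\gamma$. Suppose that $P_\gamma\ll\bar P=\int P_\gamma\,d\nu$, and put $\imath(\gamma,z)=\log(dP_\gamma/d\bar P)(z)$. Assume that, for some set $\mathcal G$,
$$
\Pr\{|\imath(\gamma,Z)-\ell|\le V,\ (\gamma,Z)\in\mathcal G\}\ge\tfrac12,\qquad \ell\ge3V,\qquad V\ge2\log(2/\delta), \tag{A.1}
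$$
where $0<\delta<1/2$.

Put $\alpha=\delta/2$. Draw $U$ uniformly from $[-2V,2V]$, set $M=\lceil\alpha e^{\ell+U}\rceil$, and draw a *codebook* $\gamma_1,\dots,\gamma_M$ independently from $\nu$. Now generate $Z$ from each $\gamma_i$ with probability $\alpha/M$, and from a *fresh* draw of $\nu$ with probability $1-\alpha$. With $q_i=(\alpha/M)e^{\imath(\gamma_i,Z)}$, say that $\gamma_i$ *flags* $Z$ if
$$
|\log q_i|\le\delta,\qquad \sum_{i'\ne i}q_{i'}\le\delta,\qquad(\gamma_i,Z)\in\mathcal G.
$$
At most one codeword can flag $Z$, since $e^{-\delta}>\delta$.

**Lemma A.2.** *Under (A.1), $Z$ is flagged with probability at least $\delta^2/(32V)$. Given the codebook and a value of $Z$ flagged by $\gamma_i$, the two sources "fresh" and "$\gamma_i$" each have posterior probability $1/2+O(\delta)$.*

**Proof.** The posterior probabilities of the sources are proportional to $1-\alpha,q_1,\dots,q_M$. This proves the second assertion.

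Since $\alpha e^{\ell+U}\ge2/\delta$, we have $0\le\log(M/\alpha)-\ell-U\le\delta/2$. Condition on the source being a codeword, which has probability $\alpha$, and label it $\gamma_1$. Then $(\gamma_1,Z)$ has the law in (A.1) and is independent of $U$ and the other codewords.

On the event in (A.1), the inequality $|\imath(\gamma_1,Z)-\ell-U|\le\delta/2$ has conditional probability $\delta/(4V)$, and it implies $|\log q_1|\le\delta$. Moreover, $\int e^{\imath(\gamma,z)}\nu(d\gamma)=1$ for $\bar P$-almost every $z$. Given $(\gamma_1,Z,U)$, the sum of the other $q_i$ therefore has mean at most $\alpha$, and is at most $\delta$ with probability at least $1/2$. Multiplying gives $\alpha\cdot\frac12\cdot\frac{\delta}{4V}\cdot\frac12=\delta^2/(32V)$. ∎

The sharp dimension dependence of posterior covariances is studied in arXiv:2612.37978. We need a bound in terms of a pilot estimate, so we give a proof.

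**Lemma A.3.** *Let $\theta$ have finite support. Given $\theta$, let $Y_1,Y_2$ be independent $N(\theta,2I/t)$ vectors, and put $Y=(Y_1+Y_2)/2$ and $A=\operatorname{Cov}(\theta\mid Y)$. If some $\tilde\theta=\tilde\theta(Y_1)$ has $\mathbb E\|\tilde\theta-\theta\|^4\le r^2$, then $\mathbb E\operatorname{tr}A^2\le3r^{3/2}/\sqrt t$.*

**Proof.** Put $e=\theta-\mathbb E(\theta\mid Y)$ and $G=Y_2-\theta$. The posterior mean has Jacobian $tA$ with respect to $Y$. Gaussian integration by parts in $G$ gives
$$
\mathbb E\{\|e\|^2G^\top(\theta-\tilde\theta)\}=-2\,\mathbb E\{e^\top A(\theta-\tilde\theta)\}=-2\,\mathbb E\operatorname{tr}A^2 .
$$
The last step uses $\mathbb E(e\mid Y_1,Y_2)=0$, which holds because $Y$ is sufficient. Also, $e$ equals $\theta-\tilde\theta$ minus its conditional mean given $(Y_1,Y_2)$, so $\mathbb E\|e\|^4\le16r^2$. By the Cauchy–Schwarz inequality, the left side is at most $4r\sqrt{2r/t}$ in absolute value. ∎

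## APPENDIX B. PROOFS OF THE MAIN RESULTS

By the *centered data* we mean $N$ together with all differences between observations. Put $t_j=n_1j/(n_1+j)$. Given $N=j$, the centered data are equivalent to two independent objects:

- the sample mean difference $\hat\mu_d\sim N(\mu_d,\Sigma/t_j)$;
- a matrix $R$ of $n_1+j-2$ orthonormal within-class contrasts, whose columns are independent $N(0,\Sigma)$ vectors.

**Proof of Proposition 2.1.** Given $N$, the vector $\bar x_N$ is normal with mean $\mu_a-\rho_N\mu_d/2$ and covariance $\Sigma/(n_1+N)$. It is uncorrelated with every difference of observations, and hence independent of $w$. Substitution into the definition of $B$ gives (2.2). ∎

**Proof of Theorem 2.1.** Let $\omega\to\infty$ sufficiently slowly, and let $\mathcal J$ be the set of integers $j$ with $|j-n_2|\le\omega W$. Then $\Pr(N\in\mathcal J)\to1$. With $t=n_1n_2/(n_1+n_2)\sim n_2$, we have $|t_j-t|\le\omega W=o(t)$ on $\mathcal J$.

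*Step 1: the common construction.* We divide the coordinates into independent blocks. Each block has its own codebook, and its parameters are generated from a source $\gamma$ chosen as in Lemma A.2. Let $Z$ be the centered data of a block. Let $g_0$ and $g_1$ be the posterior means of the block's part of $\mu_d$, given $Z$, when the source is fresh and when it is $\gamma$, respectively.

Steps 2 and 3 provide numbers $K$, $V$ and $\Lambda$ with $V\to\infty$, $K/V\to\infty$ and $\Lambda\ge441D^2$. For each $j\in\mathcal J$, they provide $K$ blocks that satisfy (A.1) when $N=j$, and for which, on $\mathcal G$,
$$
\|g_0\|\le\sqrt\Lambda,\qquad \|g_1-g_0\|\ge\sqrt\Lambda/7,\qquad\text{both posterior covariances have norm } o(D^2). \tag{B.1}
$$
Choose $\delta\to0$ so slowly that $K\delta^2/V\to\infty$ and $V\ge2\log(2/\delta)$. By Lemma A.2, with probability tending to one, at least one of the $K$ blocks for the observed $N$ is flagged. Fix a realization of the codebooks for which this remains true.

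We use two further coordinates, with basis vectors $e_1,e_2$, independent of the rest. They have unit variances and mean differences $\sqrt\Lambda$ and $0$. All unused coordinates have unit variance and zero mean difference.

If $N\notin\mathcal J$ or none of the $K$ blocks is flagged, set $w=e_2$. Otherwise take the first flagged block, put $u=(g_1-g_0)/\|g_1-g_0\|$, and set
$$
w=\beta_1u+\beta_2e_1+\sqrt{1-\beta_1^2-\beta_2^2}\;e_2,\qquad
\beta_1=\frac{(a_1-a_0)D}{\|g_1-g_0\|},\qquad
\beta_2=\frac{a_0D-\beta_1u^\top g_0}{\sqrt\Lambda}.
$$
By (B.1), $|\beta_1|\le14/21$ and $|\beta_2|\le15/21$. Thus $w$ is a unit vector that depends only on the centered data, and $\sigma_w^2\ge1-\beta_1^2>1/2$.

The posterior factorizes over blocks. If the chosen block has a fresh source, the posterior mean of $d$ is $a_0D$. If its source is the flagging codeword, the posterior mean is $a_1D$. Both posterior variances are $o(D^2)$. Lemma A.2 and Chebyshev's inequality now give (2.3), conditionally on the centered data.

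Finally, draw $\mu_1\sim N(0,\tau^2I)$ independently. Given $\mu_d$, $\Sigma$ and the centered data, the total variation distance between the law of $\bar x_N$ and $N(0,\tau^2I)$ tends to zero as $\tau\to\infty$. If two joint laws are within $\epsilon'$ in total variation, their conditional laws are within $2\epsilon'$ on average. Hence (2.3) holds given all of $\mathcal D_N$, provided $\tau$ is large enough for each $n_2$.

*Step 2: the blocks in case (a).* Take $\Sigma=I$, so that $R$ is ancillary and $Z$ may be taken to be the block's part of $\hat\mu_d$. Put
$$
q=\lfloor p/s\rfloor,\qquad h^2=\frac{\log(2q)}{4t},\qquad m=\Big\lceil\frac{441D^2}{h^2}\Big\rceil,\qquad\Lambda=mh^2 .
$$
Then $h=o(D)$, $m\to\infty$ and $\Lambda\sim441D^2$.

A block consists of $m$ cells of $q$ coordinates each, and its mean difference is $\gamma$. Under $\nu$ the cells are independent, and each is uniform on the $2q$ signed coordinate vectors of length $h$. We use the same
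$$
K=\lfloor\min(s/m,\ \Delta^2/\Lambda)\rfloor-2\asymp r_n/D^2
$$
blocks for every $j$. The construction fits in $p$ coordinates and satisfies (C3).

Consider one cell, observed with noise covariance $I/t'$, where $t'\le2t$. Let $L_1,\dots,L_{2q}$ be the likelihood ratios of its possible means against mean zero, and let $\mathbb E_0$ denote expectation under mean zero. The posterior probability $\pi^*$ of the true mean satisfies
$$
\mathbb E\pi^*=\frac1{2q}\mathbb E_0\frac{\sum_iL_i^2}{\sum_iL_i}\le\frac1{2q}\Big(\sum_i\mathbb E_0L_i^2\Big)^{1/2}=\Big(\frac{e^{t'h^2}}{2q}\Big)^{1/2}\le2^{-1/4}.
$$
The posterior mean of the cell is at distance at least $h(1-\pi^*)$ from the truth. Its mean squared error therefore exceeds $h^2/40$.

The squared errors of the cells are independent and at most $4h^2$. Thus $\mathcal G=\{\|\gamma-g_0\|^2\ge\Lambda/49\}$ has probability tending to one. We have $g_1=\gamma$, and the fresh posterior is a product over cells with covariance of norm at most $h^2$. This proves (B.1).

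Writing $Z=\gamma+G/\sqrt{t'}$ with $G$ standard normal, we have
$$
\imath(\gamma,Z)=-\log\int\exp\big\{\sqrt{t'}(\gamma'-\gamma)^\top G-t'\|\gamma'-\gamma\|^2/2\big\}\,\nu(d\gamma').
$$
This is $2\sqrt{t'\Lambda}$-Lipschitz in $G$, and by symmetry its law does not depend on $\gamma$. The Gaussian Poincaré inequality bounds its variance by $8t\Lambda$.

Its mean is the mutual information $I(t')$. By Guo et al. (2005), $I'(t')$ is half the minimum mean squared error, so $\Lambda/80\le I'\le\Lambda/2$ on $[0,2t]$. Take
$$
\ell=I(t)\ge t\Lambda/80,\qquad V=\omega(\sqrt{t\Lambda}+W\Lambda).
$$
Then $\Pr(|\imath-\ell|>V)\le8/\omega^2$ for all $j\in\mathcal J$. For slowly growing $\omega$ we have $V=o(\ell)$, which gives (A.1), and
$$
\frac KV\asymp\frac{r_n}{\omega(D^3\sqrt{n_2}+D^4W)}\to\infty .
$$

*Step 3: the blocks in case (b).* Put $m=4n_1$, $\Lambda=4m/t\to\infty$ and $V=\omega\sqrt{\log n_1}$. A block has $2m$ coordinates. Each $j\in\mathcal J$ receives its own $K=\lfloor(p-2)/(2m|\mathcal J|)\rfloor$ blocks, so $K/V\to\infty$. Fix $j$ and put $f=n_1+j-2\le m/2$. We first allow singular covariance matrices.

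In a block assigned to $j$, the covariance is the orthogonal projection $P$ onto a random $m$-dimensional subspace $\mathcal V$. The mean difference is drawn from $N(0,(I-P)/t_j)$. Below, $\mu_d$, $\hat\mu_d$ and $R$ refer to this block. When $N=j$,
$$
\hat\mu_d\sim N(0,I/t_j)\ \text{ independently of }(\mathcal V,R),\qquad \mu_d=(I-P)\hat\mu_d .
$$

A source is a pair $\gamma=(Q,\mathcal E)$. Under $\nu$, $Q$ is a Haar orthogonal matrix of order $2m$, and $\mathcal E$ is an independent uniform $mf$-dimensional subspace of $\mathbb R^{m\times m}$. Given $\gamma$, draw $A$ uniformly from the Frobenius ball of radius $\varepsilon$ in $\mathcal E$, and set $\mathcal V=Q\{(z,Az):z\in\mathbb R^m\}$. Under a fresh source, $\mathcal V$ is uniform.

To verify (A.1), we compute $\imath$. The upper and lower halves of $Q^\top R$ are $F$ and $AF$, where, given $A$, the $f$ columns of $F$ are independent $N(0,(I+A^\top A)^{-1})$ vectors. Put $S=R^\top R=F^\top(I+A^\top A)F$.

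Let the columns of $O$ be an orthonormal basis of the column space of $F$. Let $J$ be the absolute determinant of the map $A\mapsto AO$ from $\mathcal E$ to $\mathbb R^{m\times f}$. Almost surely $J>0$, so $A\mapsto AF$ is a bijection with Jacobian $J\det(F^\top F)^{m/2}$. The density of $R$ under $\gamma$ is therefore, on its support, proportional to
$$
\varepsilon^{-mf}\det(I+A^\top A)^{f/2}\,e^{-\operatorname{tr}S/2}\det(F^\top F)^{-m/2}J^{-1}.
$$

Under a fresh source, $R$ is rotation invariant and $S$ is Wishart with $m$ degrees of freedom. For a standard normal $2m\times f$ matrix, $S$ would have $2m$ degrees of freedom. Taking the ratio of the two Wishart densities shows that the density of $R$ is proportional to $e^{-\operatorname{tr}S/2}\det(S)^{-m/2}$. Hence
$$
\imath=C_{m,f}+mf\log(1/\varepsilon)-\log J+O(mf\varepsilon^2),
$$
where $C_{m,f}$ is deterministic.

As $\varepsilon\to0$, the law of $(F,\mathcal E)$ converges in total variation to one under which they are independent. Under that law, $J^2$ is distributed as $\det(G_1^\top G_1)/\det(G^\top G)$, where $G$ is a standard normal $m^2\times mf$ matrix and $G_1$ is its top square submatrix. Each determinant is a product of independent chi-square variables with distinct degrees of freedom. Since $\operatorname{Var}\log\chi^2_i\le C/i$, we get $\operatorname{Var}\log J\le C\log n_1$. Thus, for sufficiently small $\varepsilon$, there is $\ell\ge3V$ with $\Pr(|\imath-\ell|\le V)\to1$.

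To verify (B.1), let $y$ be the projection of $\hat\mu_d$ onto the orthogonal complement of the columns of $R$. This complement has dimension $m'=2m-f\in[3m/2,2m]$. The event $\mathcal G=\{\Lambda/4\le\|y\|^2\le\Lambda\}$ has probability tending to one.

Under the fresh posterior, $\mathcal V^\perp$ is a uniform $m$-dimensional subspace of this complement. The component of $\mu_d$ along $y$ is $\beta y$, with $\beta\sim\mathrm{Beta}(m/2,(m'-m)/2)$. The remainder is isotropic in $m'-1$ dimensions and has squared norm $\beta(1-\beta)\|y\|^2$. Hence $g_0=(m/m')y$, and the covariance has norm at most $\|y\|^2/m'=O(1/n_2)$.

Given $\gamma$, the data determine $A$ and therefore $\mu_d=g_1$. Since $g_1$ is an orthogonal projection of $y$, we have $\|g_1-y/2\|=\|y\|/2$. Also $\|g_0-y/2\|\le\|y\|/6$. Thus $\|g_1-g_0\|\ge\|y\|/3$, which proves (B.1).

It remains to make the covariance positive definite. Keep the rule, and replace each $P$ by $P+\varepsilon'I$. This adds independent normal noise to the data. The data of the blocks assigned to the observed $N$ have a Lebesgue density, and Gaussian smoothing converges in $L^1$. So the joint law of these data and their mean difference, rounded to any fixed countable grid, converges in total variation as $\varepsilon'\to0$. A fine grid and a small $\varepsilon'\le1$ preserve (2.3), and (C2) now holds.

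*Step 4: the difference of the MCRs.* When $N\in\mathcal J$, every intercept has the form in Proposition 2.1 for some $\hat d$. By (2.3), $|\hat d-d|\ge(a_1-a_0)D/4$ with probability at least $1/2-o(1)$. We have $\rho_N\to1$ on $\mathcal J$ and $n_1^{-1/2}=o(D)$. So (2.2) gives $|B|\ge(a_1-a_0)D/10$, together with $|d|\le2D$, with probability at least $1/2-o(1)$. For bounded $D$, (2.1) and (C2) imply $|\Pi_1-\Pi_2|\ge cD$ on this event. ∎

**Proof of Theorem 3.1.** **(a)** Extend the minority sample to an infinite sequence independent of $N$. Divide the integers into epochs of length $W$, starting at the multiples of $W$. Let $v_j$ be the final value of $v$ when Algorithm 1 is applied to $\mathcal D_j$. Within an epoch, $v_{j+1}$ is obtained from $v_j$ by one update.

Let $\mathcal F_j$ be generated by the differences of the observations in $\mathcal D_j$. Both $w_j$ and $v_j$ are $\mathcal F_j$-measurable. The vectors $\bar x_j$ and $x_{j+1,2}$ are jointly independent of $\mathcal F_j$, and so is $y_j$. For $j\le2n_2$ and large $n_2$,
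$$
\mathbb Ey_j=\mu_d,\qquad \operatorname{Cov}y_j=\Big(1+\frac j{n_1}\Big)^2\Big(1+\frac1{n_1+j}\Big)\Sigma\preceq2c_0I .
$$

Put $\epsilon_j=w_j^\top(v_j-\mu_d)$, and let $v_j^+$ be the update of $v_j$. Expanding the square gives
$$
\mathbb E\big(\|v_j^+-\mu_d\|^2\mid\mathcal F_j\big)\le\|v_j-\mu_d\|^2-(2\eta-\eta^2)\epsilon_j^2+2c_0\eta^2 .
$$
For large $n_2$, any epoch $\mathcal I$ that meets $[3n_2/4,5n_2/4]$ lies in $[n_2/2,2n_2]$. By Lemma A.1 or (C3), its pilot has mean squared error at most $Cr_n$. Summing over the epoch and using $\eta\le1$, we obtain
$$
\sum_{j\in\mathcal I}\mathbb E\epsilon_j^2\le Cr_n/\eta+2c_0\eta W\le C\sqrt{r_nW}. \tag{B.2}
$$

Set aside the epoch containing a mode of $N$ and its two neighbours. By unimodality, the largest probability in any other epoch is at most the average probability in the next epoch toward the mode. Therefore
$$
\sum_{\mathcal I}\max_{j\in\mathcal I}\Pr(N=j)\le(3c_0+1)/W .
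$$
Since $N$ is independent of the sequence $(\epsilon_j)$, this and (B.2) give
$$
\mathbb E\big[\epsilon_N^2\,\mathbf 1\{|N-n_2|\le n_2/4\}\big]\le C\sqrt{r_n/W}.
$$
The excluded event has probability at most $16c_0W^2/n_2^2\to0$. Proposition 2.1 with $\hat d=w_N^\top v_N$ now gives $B=O_p(\kappa_n)$. Part (a) follows from (2.1) and (C2).

**(b)** This follows from part (a), because $|(\log\Phi)'(x)|\le1+|x|$ and $|d|/\sigma_w\le\sqrt{c_0}\,\|\mu_d\|$. ∎

**Proof of Theorem 3.2.** Sufficiency follows from Theorem 3.1(a), since the MCRs are bounded.

For necessity, suppose that every sequence of rules is correctable when $\Sigma=I$. Then
$$
\zeta_n=\sup_w\inf_b\sup_{\mu_1,\mu_d}\mathbb E|\Pi_1-\Pi_2|\to0 .
$$
If $r_n\ne o(W)$, pass to a subsequence on which $r_n\ge cW$. Choose $D\to0$ so slowly that $\zeta_n=o(D)$ and $\log(ep/s)=o(n_2D^2)$. Since $\sqrt{n_2}=O(W)$, we have $D^3\sqrt{n_2}+D^4W=o(r_n)$. Theorem 2.1(a) gives $\zeta_n\ge cD$, a contradiction. ∎

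**Proof of Theorem 4.1.** Put $\theta=\Sigma^{-1/2}\mu_d$ and $t=t_{n_2}$. Then $\Sigma^{-1/2}\hat\mu_d\sim N(\theta,I/t)$, and $R$ is independent and ancillary.

Take any finitely supported prior on vectors $\mu_d$ satisfying (C3). By Lemma A.1 or (C3), Lemma A.3 applies with $r=Cr_n$. The Bayes risk for estimating $d$ from the centered data is therefore
$$
\mathbb E\big(w^\top\Sigma^{1/2}A\Sigma^{1/2}w\big)\le c_0(\mathbb E\operatorname{tr}A^2)^{1/2}\le C(r_n^3/n_2)^{1/4}=:\psi_n .
$$
By the minimax theorem for a finite parameter set and a convex loss, every finite set of values of $\mu_d$ admits an estimator with maximal risk at most $2\psi_n$.

Let $P_\mu$ be the law of the centered data when $\mu_d=\mu$, and define
$$
\mathcal C_\mu=\{T\in L^2(P_0):\ \mathbb E_\mu(T-w^\top\mu)^2\le2\psi_n\}.
$$
The laws $P_\mu$ are mutually absolutely continuous, so each $\mathcal C_\mu$ is closed by Fatou's lemma. It is convex, and hence weakly closed. The set $\mathcal C_0$ is a ball, and hence weakly compact. We have just shown that every finite intersection including $\mathcal C_0$ is nonempty.

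Some $\hat d$ therefore belongs to $\mathcal C_\mu$ for all $\mu$ satisfying (C3). The result follows from Proposition 2.1 and the inequality $|\Pi_1-\Pi_2|\le|B|/\sigma_w$. ∎
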